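# Online Allocation in Markets Where Providers Can Leave

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The usual case for fairness in an online market is that a provider who receives too little will leave. Revenue that counts only if its provider stays is not concave in the allocation, so the standard guarantees for online allocation do not apply to it. We determine how much of this revenue can be collected. Let $F(x)$, an arbitrary nondecreasing function, be the probability that a provider with revenue $x$ stays. Requests are chosen by an oblivious adversary, with arbitrary bids and a known bound $d$ on the number of bidders per request. We show that offline revenue $X$ is worth $X\hat F(X)$ online, where $\hat F(X)$ is the supremum of $(F(x_1)\cdots F(x_k)/d)^{1/k}$ over all ways of cutting $X$ into pieces. An efficient randomized algorithm attains this value, and no algorithm beats it in the worst case, up to a factor $1\pm\epsilon$ in the argument of $\hat F$ and a factor $\mathrm{poly}(1/\epsilon)$ in the value. For example, if providers have private, uniformly distributed targets, the optimal competitive ratio is $\Theta(1/\log d)$. We also prove matching bounds for two broader classes of objectives under bounded bids, one with adversarial requests and one with i.i.d. requests.

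## 1. INTRODUCTION

An online market assigns a stream of requests, such as ad slots or user queries, to providers who bid for them. Gollapudi and Panigrahi [7] argued that maximizing immediate revenue in such a market is short-sighted, because neglected providers stop participating. They gave each provider a *target*, the least revenue that keeps her in the market. They then studied two objectives that encourage meeting targets: the smallest fraction of a target attained, and revenue minus a linear penalty for shortfalls.

Both objectives are concave substitutes for the quantity that motivates them, which is the revenue from the providers who stay. The substitution matters. If two identical providers compete for traffic that can meet only one target, the max-min allocation splits the traffic and loses both of them. The true objective has increasing returns, and it takes several forms.

- An advertiser with a known minimum delivery renews her campaign only if the minimum is met. Her value to the market jumps at her target.
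- A seller or data provider usually has a private target. The market knows only the probability that she stays at each level of revenue. For a uniformly distributed target, her expected value is quadratic in her revenue.
- A market that wants variety may simply count the providers it keeps.

In each case the algorithm must concentrate requests on some providers before it knows who will have enough requests to bid on. We ask how much this costs.

### 1.1 Contributions

Let $d$ be a known bound on the number of positive bids per request.

1. **Every retention curve, with adversarial requests.** Suppose that a provider with revenue $x$ is worth $xF(x)$, for any nondecreasing $F$. Define
$$\hat F(X)=\sup\left\{\left(\frac{F(x_1)\cdots F(x_k)}{d}\right)^{1/k}: k\ge1,\ x_t>0,\ \sum_t x_t\le X\right\},\tag{1}$$
with $\hat F(0)=0$. Our main result is that a provider to whom an offline allocation gives $X$ is worth $X\hat F(X)$ online. The algorithm (Theorem 1) and the impossibility result (Theorem 5) match up to $1\pm\epsilon$ in the argument of $\hat F$ and $\mathrm{poly}(1/\epsilon)$ in the value. There is no assumption on the size of the bids. For private uniform targets, the optimal ratio is $\Theta(1/\log d)$, while deterministic algorithms achieve only $O(1/d)$. For known targets, against allocations that give each served provider at least $s$ times her target, it is $\Theta(d^{-1/\lfloor s\rfloor})$ for every fixed non-integer $s>1$.

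2. **A sharp threshold for separable payoffs.** Let each provider have an arbitrary nondecreasing payoff that vanishes below her target and is constant above her budget, and let no bid exceed its bidder's target. With adversarial requests, an online algorithm can earn a $1-o(1)$ fraction of the payoff of any offline allocation whose revenues are divided by $(1+o(1))\ln d/\ln\ln d$. If the leading constant is any smaller, the best fraction is $o(1)$ (Theorem 8).

3. **Every monotone objective, with i.i.d. requests.** Suppose that a known number of requests is drawn i.i.d., with $n$ providers and bids at most 1. Given unlimited computation, any monotone objective can be optimized online up to a factor $1-\epsilon$ and an additive $O(\epsilon^{-2}\log(n/\epsilon))$ in each provider's revenue. An additive $\Omega(\epsilon^{-2}\log n)$ is necessary even for counting retained providers (Theorem 9).

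### 1.2 Related Work

A constant $F$ gives the AdWords problem of Mehta et al. [14]. Devanur and Jain [3] found the optimal competitive ratio for every *concave* return function, with divisible requests. Patton [16] and Kesselheim et al. [11] obtain the ratio $1-1/e$ for a wider class of concave objectives with diminishing returns. Our main result is a counterpart of [3] for increasing returns, though it is tight only up to the factors stated above. Sun and Lin [17] recently obtained constant ratios for increasing returns when arrivals are stochastic and the per-unit bonus is nondecreasing and concave. Mladenov et al. [15] and Huttenlocher et al. [9] study departures in recommender systems as planning problems over a known population. We know of no earlier characterization for increasing returns under adversarial arrivals.

The closest work on all-or-nothing payoffs is online set packing, due to Emek et al. [5], and its extension to redundant sets by Mansour et al. [13]. The ratios there depend on the number of elements in a set. Ours do not depend on the number of requests that a provider needs.

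The closest work in technique is that of Awerbuch, Azar, Fiat and Leighton [1], who showed how to commit to a good option online at a logarithmic loss. We borrow two ideas from it: trying a candidate with a probability that grows geometrically with her record, and hard instances in which candidates drop out at random. Random activation thresholds are also used in [10]. We add a deterministic rule that rations trials among providers with unrelated bids, and we fit both the trials and the dropout schedule to the curve $F$.

For stochastic input, our algorithm learns from a prefix, as in Devanur and Hayes [2], and then uses an exponential potential, as in [4, 7]. For the max-min objective, an additive loss of order $\epsilon^{-1}\log n$ suffices [8]. Theorem 9 shows that retention costs a further factor of $1/\epsilon$.

### 1.3 Problem Formulation

There are $n$ providers, and provider $i$ has a budget $B_i>0$. Request $j$ arrives with bids $b_{ij}\ge0$, at most $d$ of which are positive. The algorithm knows $d\ge2$. It must at once give the request to one provider or discard it. The *unrestricted revenue* $R_i$ is the sum of provider $i$'s bids on the requests that she receives, and her *revenue* is $P_i=\min(R_i,B_i)$. Starred symbols refer to an offline allocation, in which $i$ receives the set $O_i$. We write $b_i(O)=\sum_{j\in O}b_{ij}$.

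We consider three objectives, each known in advance.

- In the RETENTION problem, provider $i$ has a nondecreasing *retention curve* $F_i:[0,\infty)\to[0,\infty)$, and we maximize $\sum_iP_iF_i(P_i)$. A *hard target* $T_i$ is the curve $F_i(x)=\mathbf 1[x\ge T_i]$. Since $F_i$ may exceed 1, this problem includes all nondecreasing convex payoffs of $P_i$ that vanish at zero.
- In the SEPARABLE problem, we maximize $\sum_if_i(R_i)$ for nondecreasing functions $f_i$.
- In the MONOTONE problem, we maximize a nondecreasing function $\Phi(R_1,\dots,R_n)$.

In the first two problems, the request sequence is arbitrary but fixed before the algorithm's random choices. In the third, it is i.i.d. The *competitive ratio* is the worst-case ratio of the algorithm's expected objective to the offline objective.

## 2. THE RETENTION PROBLEM

We begin with the intuition for (1). Suppose that a provider must pay $\pi$ per unit of revenue for the requests she takes from others. Since a request has at most $d$ bidders, we can offer every provider a free trial of length $x_1$ with probability about $1/d$. Once she has bid on enough requests to complete the trial, it has earned $x_1F(x_1)/d$ in expectation. This pays for a second trial, no longer than the first, whose probability is larger by the factor $F(x_1)/\pi$. After $k$ trials the probability is $d^{-1}\prod_tF(x_t)/\pi^k$. Thus $\hat F(X)$ is the highest price at which the probability can climb to 1 within total length $X$.

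We first describe a general rule for running such trials, which we use again in Section 3.

**Ladders.** A *ladder* $L$ belongs to one provider $i$. It has a price $\pi_L>0$ and $K\ge1$ *stages*, with lengths $\ell_1\ge\dots\ge\ell_K>0$ and probabilities $q_1\le\dots\le q_K\le1$. The stages are consecutive half-open intervals that partition $[0,|L|)$, where $|L|=\sum_t\ell_t$. The ladder has a counter $c_L$, initially zero, and an independent uniform variable $U_L\in[0,1]$. A stage is *completed* when the counter reaches or passes its right endpoint. The ladder is *finished* when all its stages are completed.

Ladder $L$ is *eligible* for request $j$ if it is unfinished and $0<b_{ij}\le\ell_K$. The request then *touches* the stages that meet $[c_L,c_L+b_{ij})$, of which there are at most two. The *demand* of $L$ is the probability of the last stage touched, and its *value* is $\pi_Lb_{ij}$.

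The ladders of each provider are grouped into at most $M$ *tracks*, each ordered from low to high. For a parameter $\delta>0$, we require $q_1\le\delta/(dM)$ in every ladder. Only finitely many ladders may be eligible for a request. The *ladder rule* handles a request as follows.

1. Scan the eligible ladders in decreasing order of value, breaking ties in a fixed way. Each track *holds* the lowest of its ladders scanned so far. Stop when the held ladders have total demand at least $2\delta$, or when no ladder remains. The ladders held at that point are *selected*.
2. The first selected ladder in scan order whose $U_L$ is below its demand *wins* the request for its owner. If there is none, discard the request.
3. Add the owner's bid to the counter of every selected ladder, whether or not it won.

Only Step 2 uses the variables $U_L$. The selections and counters are therefore deterministic.

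**Fitting ladders to a curve.** Fix $\epsilon\in(0,1/2]$, and set $\eta=\epsilon/11$, $\delta=\eta/4$ and $M=1$. Truncate bids at budgets, which changes no $P_i$. Consider a provider with curve $F$ and budget $B$. Her *scales* are the numbers $B(1-\eta)^u$ for $u=0,1,\dots$. We build a ladder for each scale $X$.

Let $k_0=\lceil\log_2d\rceil$. Among the lists of at most $k_0$ positive multiples of $\eta X/k_0$ with sum at most $X$, take one that maximizes the expression in (1). Call the maximum $\pi$. A dynamic program over the number of pieces and their sum finds this list. We have
$$\pi\ge\tfrac12\hat F((1-\eta)X).\tag{2}$$
To see this, take any list with sum at most $(1-\eta)X$. If it has more than $k_0$ pieces, keep the $k_0$ longest. The geometric mean of the values $F(x_t)$ does not fall, and $d^{-1/k_0}\ge1/2$. Rounding the pieces up then adds at most $\eta X$ to their sum.

If $\pi=0$, the scale has no ladder. Otherwise, delete the pieces with $F(x_t)<\pi$ and sort the rest as $x_1\ge\dots\ge x_k$. The product of the ratios $F(x_t)/\pi$ was $d>1$ before the deletion, so $k\ge1$ and
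$$F(x_t)\ge\pi\ \text{ for all }t,\qquad\prod_{t\le k}\frac{F(x_t)}{\pi}\ge d.\tag{3}$$
Append $\lfloor\eta X/x_k\rfloor$ copies of $x_k$, giving $K$ pieces in all. Then
$$\sum_{t=k}^Kx_t\ge\eta X,\qquad\sum_{t=1}^Kx_t\le(1+\eta)X.\tag{4}$$
The ladder has price $\pi$, and its stages are given by
$$\ell_t=\frac{x_t}{1-\eta},\qquad q_1=\frac\delta d,\qquad q_{t+1}=\min\left(\delta,\ q_t\frac{F(x_t)}{\pi}\right)\quad(1\le t\le K).\tag{5}$$
The number $q_{K+1}$ is used only in the analysis. By (3), the $q_t$ are nondecreasing, and $q_t=\delta$ for $t>k$.

**The RETENTION algorithm** tosses a fair coin at the start.

- On heads, it picks a uniformly random residue modulo $p=\lceil\eta^{-2}\rceil$. Each provider gets one track, consisting of the ladders whose exponent $u$ has this residue, ordered by scale. The algorithm then runs the ladder rule. Consecutive scales in a track have ratio at most $(1-\eta)^p\le\eta$.
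- On tails, it gives each request to the provider with the largest marginal gain in
$$g_i(O)=\min\Big(\sum_{j\in O}b_{ij}F_i(b_{ij}),\ B_iF_i(B_i)\Big).$$
This branch handles bids that are too large for a ladder.

A bid $b_{ij}$ makes only $O(1+\log(B_i/b_{ij}))$ ladders eligible, and these can be built when needed. The algorithm thus uses polynomially many arithmetic operations and evaluations of the curves.

### 2.1 Analysis of the RETENTION Algorithm

**THEOREM 1.** *There is an absolute constant $c>0$ such that, for every $\epsilon\in(0,1/2]$, every instance with at most $d$ bidders per request, and every offline allocation, the RETENTION algorithm satisfies*
$$\mathbb E\sum_iP_iF_i(P_i)\ \ge\ c\,\epsilon^4\sum_iP_i^*\,\hat F_i\big((1-\epsilon)P_i^*\big).$$

The analysis uses an accounting device. A selected ladder pays *rent* equal to its demand times its value, unless the request touches only its first stage, in which case it pays nothing. Let $\mathrm{rent}(L)$ be the total paid by ladder $L$, and let $\mathrm{rent}(O)$ be the total paid by all ladders on the requests in $O$.

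We need three facts about the ladder rule: a completed stage delivers revenue, rent is bounded in terms of completed stages, and a ladder that is kept from finishing causes rent to be paid. They hold for any system of ladders and are proved in the appendix.

**LEMMA 2.** *Let $\gamma\in(0,1)$, and suppose that stage $t$ of $L$ is completed. With probability at least $(1-2\delta/\gamma)q_t$, the requests that touch this stage and are won by $L$ have total bid at least $(1-\gamma)\ell_t$.*

**LEMMA 3.** *We have $\mathrm{rent}(L)\le3\pi_L\sum_tq_{t+1}\ell_{t+1}$, where the sum is over the completed stages $t<K$.*

**LEMMA 4.** *Let $L$ be a ladder of provider $i$ that never finishes, and let $\Lambda$ be the total length of the lower ladders in its track. If $b_{ij}\le\ell_K$ for all $j\in O$, then*
$$\mathrm{rent}(O)\ge\delta\pi_L\big(b_i(O)-|L|-2\Lambda\big).$$

PROOF OF THEOREM 1. First condition on heads and on the residue. Define the *credit* of a ladder to be $\sum_tq_tx_tF(x_t)$, summed over its completed stages. Let $\Gamma$ be the total credit of all ladders.

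*The expected objective is at least $\Gamma/4$.* Call a completed stage *successful* if the event of Lemma 2 occurs with $\gamma=\eta$. This has probability at least $q_t/2$, and the owner then receives at least $x_t$ from the stage. Fix a provider, and let $Y$ be the sum of $x_t$ over her successful stages. A request is won by at most one ladder and touches at most two of its stages, so $R_i\ge Y/2$. By (4), we have $Y\le(1+\eta)B_i/(1-\eta)\le2B_i$. Hence $P_i\ge Y/2$. Also $P_i\ge x_t$ for every successful stage, so
$$P_iF_i(P_i)\ge\tfrac12\sum_{t\text{ successful}}x_tF_i(x_t).$$
Taking expectations and summing over providers proves the claim.

*The total rent is at most $4\Gamma$.* By (5),
$$\pi q_{t+1}\le q_tF(x_t).\tag{6}$$
Since $\ell_{t+1}\le x_t/(1-\eta)$, Lemma 3 bounds the rent of each ladder by $3/(1-\eta)\le4$ times its credit.

*A finished ladder of scale $X$ has credit at least $\delta\eta\pi X$.* For $t\ge k$, inequality (6) gives $q_tF(x_t)\ge\pi q_{t+1}=\delta\pi$. Now apply (4).

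We now drop the conditioning and compare with the offline allocation. Put $W_i=P_i^*\hat F_i((1-\epsilon)P_i^*)$, and ignore providers with $W_i=0$. Let $X_i$ be the largest scale of $i$ that is at most $(1-9\eta)P_i^*$. Then $X_i\ge(1-10\eta)P_i^*\ge P_i^*/2$, and $(1-\eta)X_i\ge(1-\epsilon)P_i^*$. By (2), this scale has a ladder $L_i$, whose price $\pi_i$ satisfies
$$W_i\le2\pi_iP_i^*.$$
Call a request of $O_i$ *large* if $b_{ij}$ exceeds the shortest stage length of $L_i$. Call $i$ *coarse* if her large requests have total bid at least $\eta P_i^*$, and *fine* otherwise.

*Coarse providers.* By (3), a large request has $F_i(b_{ij})\ge\pi_i$, and also $F_i(B_i)\ge\pi_i$. So a coarse provider has $g_i(O_i)\ge\eta\pi_iP_i^*\ge\eta W_i/2$. Each $g_i$ is monotone and submodular, with $g_i(\emptyset)=0$. For such functions, greedy allocation in any order obtains at least half of the maximum of $\sum_ig_i$ [6, 12]. Moreover, $P_iF_i(P_i)$ is at least the $g_i$-value of the set that $i$ receives: use the first term of the minimum if $R_i\le B_i$, and the second otherwise. On tails, the objective is therefore at least $(\eta/4)\sum_{i\text{ coarse}}W_i$.

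*Fine providers.* Fix the residue, and consider a fine provider whose track contains $L_i$. If $L_i$ finishes, its credit is at least $\delta\eta\pi_iX_i\ge\delta\eta W_i/4$. Otherwise, apply Lemma 4 to the requests of $O_i$ that are not large. Their total bid is at least $(1-\eta)P_i^*$. By (4), we have $|L_i|\le(1+3\eta)X_i$ and $\Lambda\le(1+3\eta)\eta X_i/(1-\eta)\le2\eta X_i$. Hence
$$\mathrm{rent}(O_i)\ge\delta\pi_i\big((1-\eta)P_i^*-(1+7\eta)X_i\big)\ge\delta\eta\pi_iP_i^*\ge\delta\eta W_i/2.$$
The sets $O_i$ are disjoint, so the sum of $\delta\eta W_i$ over these providers is at most $4\Gamma+2\cdot4\Gamma=12\Gamma$. Each $L_i$ is in use with probability $1/p\ge\eta^2/2$. On heads, the expected objective is therefore at least
$$\frac{\delta\eta}{48p}\sum_{i\text{ fine}}W_i\ge\frac{\eta^4}{384}\sum_{i\text{ fine}}W_i.$$

Averaging over the coin gives at least $(\eta^4/768)\sum_iW_i$. □

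### 2.2 A Matching Impossibility Result

**THEOREM 5.** *Let $F$ be any retention curve, and let $X>0$, $\epsilon\in(0,1]$ and $r>\hat F((1+\epsilon)X)$. Consider $d$ providers, each with curve $F$ and budget at least $X$. There is a distribution over request sequences, with arbitrarily small bids, in which some provider can always be given revenue $X$ offline, while every online algorithm has*
$$\mathbb E\sum_iP_iF(P_i)\le108\,\epsilon^{-2}\,rX.$$

Independent copies of this instance, on disjoint sets of providers, give the same bound term by term for any collection of curves and offline revenues. In the construction, providers drop out at random, just fast enough that no trial returns much more than $r$ per unit.

PROOF. Let $\eta=\epsilon/6$ and $\sigma=1/((1-\eta)(1-2\eta))\le1+\epsilon$. Taking many equal pieces in (1) shows that $\lim_{x\downarrow0}F(x)\le\hat F(X)<r$. So for all large $m$, the bid $b=X/m$ satisfies $F(2b/\eta)\le r$.

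For an integer $j\ge0$, let $H(j)$ be the maximum of $\prod_t\big(F(\sigma bz_t)/r\big)$ over all lists of positive integers $z_t$ with sum at most $j$. The empty list has product 1. Then $H$ is nondecreasing, and
$$H(j+z)\ge H(j)\,F(\sigma bz)/r\qquad(z\ge1).$$
Since $r>\hat F(\sigma X)$, we also have $H(m)\le d$.

Order the providers uniformly at random. On request $j=1,\dots,m$, the first $n_j=\lfloor d/H(j)\rfloor\ge1$ providers bid $b$, and the others bid zero. The first provider bids on every request, so she can be given $X$.

It suffices to consider a deterministic algorithm that allocates only to positive bidders. Suppose that provider $i$ bids on request $j$, and condition on the first $j$ requests. The order among the remaining bidders is still uniform. So, for $j+z\le m$, she bids on request $j+z$ with probability $n_{j+z}/n_j\le2H(j)/H(j+z)$. This probability, multiplied by $F(\sigma bz)$, is at most $2r$.

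Fix a real number $y\ge b/\eta$. Put $a=\lceil\eta y/b\rceil$ and $z=\lceil y/b\rceil-a$, so that $bz\ge(1-2\eta)y$. The event $R_i\ge\eta y$ says that $i$ receives an $a$-th request. If this is request $j$, then $R_i\ge y$ requires that $j+z\le m$ and that she bids on request $j+z$. Summing over $j$, and using $\sigma bz\ge y/(1-\eta)$, we get
$$F\Big(\frac y{1-\eta}\Big)\,\mathbb P[R_i\ge y]\le2r\,\mathbb P[R_i\ge\eta y].\tag{7}$$

For every $R\ge0$,
$$RF(R)\le rR+\frac1\eta\int_{b/\eta}^\infty F\Big(\frac y{1-\eta}\Big)\mathbf 1[R\ge y]\,dy.$$
Indeed, the first term suffices if $R\le2b/\eta$. Otherwise, the range $(1-\eta)R\le y\le R$ of the integral suffices. Taking expectations and using (7) gives
$$\mathbb E[R_iF(R_i)]\le r(1+2\eta^{-2})\,\mathbb E R_i\le3r\eta^{-2}\,\mathbb E R_i.$$
Finally, $\sum_iR_i\le X$, so $P_i=R_i$ and the theorem follows. □

**COROLLARY 6.** *The optimal randomized competitive ratios are as follows.*

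*(a) Suppose that all providers have budget $B$ and the same curve $F\not\equiv0$, with $F(2x)\le\beta F(x)$ for all $x$. The ratio is $\Theta_\beta\big(\inf_{0<X\le B}\hat F(X)/F(X)\big)$.*

*(b) If $F_i(x)=\min(x/B_i,1)^a$ for a fixed $a>0$, the ratio is $\Theta_a((\log d)^{-a})$. Uniform targets are the case $a=1$.*

*(c) Fix a non-integer $s>1$. For hard targets, against allocations in which each $P_i^*$ is either zero or at least $sT_i$, the ratio is $\Theta_s(d^{-1/\lfloor s\rfloor})$.*

PROOF. In (a), halving every piece shows that $\hat F(2X)\le\beta\hat F(X)$. Apply Theorems 1 and 5 with $\epsilon=1/2$.

The same argument applies in (b). For $X\le B_i$, the AM–GM inequality gives $\hat F_i(X)=F_i(X)\max_kk^{-a}d^{-1/k}$. The maximum is $O_a((\ln d)^{-a})$ because $v^ae^{-v}$ is bounded for $v=(\ln d)/k>0$. The choice $k=\lceil\ln d\rceil$ attains this order.

In (c), we have $\hat F_i(X)=d^{-1/\lfloor X/T_i\rfloor}$ for $X\ge T_i$. Apply both theorems with an $\epsilon$ for which $\lfloor(1-\epsilon)s\rfloor=\lfloor(1+\epsilon)s\rfloor$. □

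Randomization is essential for these ratios.

**PROPOSITION 7.** *Consider $d$ providers with curve $F$ and budgets at least $X$. For every deterministic algorithm, there is a sequence on which some provider can be given $X$, but the algorithm earns at most $XF(X/(d-1))$.*

PROOF. Send $d-1$ requests. On each, the providers who have received nothing so far bid $X/(d-1)$, and the others bid zero. Some provider bids on all the requests, and no provider receives more than $X/(d-1)$. □

## 3. THE SEPARABLE PROBLEM

We now allow payoffs of any shape, and ask by what factor the offline revenues must be reduced before an online algorithm can match them almost exactly.

**Assumption.** Each $f_i$ is nondecreasing, is zero below a target $T_i>0$, and is constant from $B_i\ge T_i$ onward. All bids satisfy $b_{ij}\le T_i$.

For large $d$, set
$$\eta=\frac1{\ln\ln d},\qquad\delta=\eta^2,\qquad M=\lceil\eta^{-2}\rceil,\qquad\rho=\eta^6\ln d.$$
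We may assume that $\eta\le1/4$ and $\rho\ge2$. Let $K$ be the least integer with $\rho^{1-K}\le\delta/(dM)$. Then $K=(1+o(1))\ln d/\ln\ln d$.

For each provider, go through the points $T_i(1+\eta)^u$ for $u=0,1,\dots$, ending at the first that is at least $B_i$. Call a point a *level* if its payoff is positive and is at least $1+\eta$ times the payoff of the previous level, if there is one. The levels have two properties.

- If $f_i(y)>0$, then some level $x\le(1+\eta)y$ has $f_i(x)\ge f_i(y)/(1+\eta)$. To find it, round $\min(y,B_i)$ up to a point and take the last level at or below that point.
- The payoffs of the levels $x\le y$ sum to at most $2f_i(y)/\eta$, since they grow geometrically.

Level $x$ gets a ladder with $K$ stages of length $\ell=x/(1-\eta)$, price $f_i(x)/\ell$, and probabilities $q_t=\rho^{t-K}$. The ladders are grouped into tracks by $u\bmod M$ and ordered by level. The SEPARABLE algorithm runs the ladder rule on all the tracks.

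### 3.1 Analysis of the SEPARABLE Algorithm

**THEOREM 8.** *Under the assumption above, the following hold as $d\to\infty$.*

*(a) For some $s=(1+o(1))\ln d/\ln\ln d$, the SEPARABLE algorithm satisfies*
$$\mathbb E\sum_if_i(R_i)\ge(1-o(1))\sum_if_i(R_i^*/s)$$
*for every instance and every offline allocation. The $o(1)$ terms depend only on $d$.*

*(b) Fix $\epsilon\in(0,1)$ and let $s=(1-\epsilon)\ln d/\ln\ln d$. No online algorithm guarantees more than an $o(1)$ fraction of $\sum_if_i(R_i^*/s)$, even if the objective counts the providers who meet a common target.*

PROOF. (a) Let $V$ be the algorithm's expected objective. Consider the ladder of level $x$, and suppose that its last completed stage is $t$. Lemma 2 with $\gamma=\eta$ gives
$$\mathbb P[R_i\ge x]\ge(1-2\eta)q_t.\tag{8}$$
By Lemma 3, its rent is at most
$$3\rho f_i(x)(q_1+\dots+q_t)\le6\rho f_i(x)q_t\le12\rho f_i(x)\,\mathbb P[R_i\ge x].$$
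A ladder with no completed stage pays no rent. By the second property of levels, the total rent is at most $24\rho V/\eta$.

Set $s=K(1+\eta)(1+3\eta)/(1-\eta)$. For each $i$ with $f_i(R_i^*/s)>0$, let $x_i$ be the level given by the first property for $y=R_i^*/s$, and let $L_i$ be its ladder. Then $R_i^*\ge(1+3\eta)|L_i|$. Since $(1+\eta)^M\ge1+1/\eta$, the lower ladders in its track have total length $\Lambda\le\eta|L_i|$.

If $L_i$ finishes, then (8) and $q_K=1$ give $\mathbb Ef_i(R_i)\ge(1-2\eta)f_i(x_i)$. Otherwise, Lemma 4 gives
$$\mathrm{rent}(O_i)\ge\delta\pi_{L_i}\eta|L_i|=\eta^3Kf_i(x_i).$$
Summing over both cases,
$$\frac1{1+\eta}\sum_if_i(R_i^*/s)\le\sum_if_i(x_i)\le\left(\frac1{1-2\eta}+\frac{24\rho}{\eta^4K}\right)V.$$
This proves (a), because $\rho/(\eta^4K)=(1+o(1))\eta$ tends to zero.

(b) Let $f_i(x)=F(x)=\mathbf 1[x\ge1]$. Then
$$\hat F((1+\epsilon)s)\le d^{-1/((1+\epsilon)s)}=(\ln d)^{-1/(1-\epsilon^2)}.$$
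Apply Theorem 5 with $X=s$ and with $r$ equal to twice this bound. The benchmark is at least 1. Since $f_i(R)\le RF(R)$, any algorithm earns at most $216\,\epsilon^{-2}s\,(\ln d)^{-1/(1-\epsilon^2)}$ in expectation. This is $o(1)$, because $s\le\ln d$. □

## 4. THE MONOTONE PROBLEM

Finally, we turn to the input model of [7].

**Assumption.** There are $m$ requests, drawn i.i.d. from an unknown distribution on $[0,1]^n$, and $m$ is known. We place no limit on computation.

The algorithm uses a prefix of the input to learn which revenue vectors are achievable. It commits to the best of them and pursues it with an exponential potential. All operations on vectors below are coordinatewise.

Let $\epsilon\in(0,1/2]$, $\eta=\epsilon/7$, $\lambda=\ln(n/\eta)$ and $D=15\lambda/\eta^2$. Round positive bids down to powers of $e^{-\eta}$. For $y\in\mathbb R_+^n$, using the rounded bids, put
$$h_j(y)=\max_iy_ib_{ij},\qquad h_S(y)=\sum_{j\in S}h_j(y),\qquad\mu(y)=\mathbb E\,h_j(y).$$
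For a function $h$ of $y$, call a vector $r\ge0$ *$h$-feasible* if $y\cdot r\le h(y)$ for all $y\ge0$. Define
$$\chi(r)=((1-\eta)r-D)_+,\qquad\psi(r)=((1-4\eta)r-2D)_+.$$
The MONOTONE algorithm has two steps.

1. Observe the set $S$ of the first $N=\lceil\eta m\rceil$ requests. Among the finitely many $(m/N)h_S$-feasible integer vectors, choose $r$ to maximize $\Phi(\psi(r))$. Put $z=\chi(r)$.
2. For each provider with $z_i\ge D$, let $\theta_i=2\lambda/(\eta z_i)$ and $y_i=\theta_ie^{-\theta_i\tilde R_i}$, where $\tilde R_i$ is her current revenue in rounded bids. Put $y_i=0$ for the others. Give each remaining request $j$ to a provider who maximizes $y_ib_{ij}$.

### 4.1 Analysis of the MONOTONE Algorithm

**THEOREM 9.** *Under the assumption above, the following hold.*

*(a) For some $A=O(\epsilon^{-2}\ln(n/\epsilon))$ and every nondecreasing $\Phi$, with probability at least $1-\epsilon$ the MONOTONE algorithm satisfies*
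$$\Phi(R)\ge\Phi\big(((1-\epsilon)R^*-A)_+\big)$$
*for every allocation of the realized requests.*

*(b) There is an absolute constant $c>0$ such that, for $\epsilon\le c$ and $n\ge1/c$, no online algorithm guarantees this inequality with $A=c\,\epsilon^{-2}\ln n$ and probability $1/2$. This holds even if $\Phi$ counts the providers who meet a common target.*

The main tool is an estimate that holds for all $y$ at once. It is proved in the appendix.

**LEMMA 10.** *For any fixed set $S$ of positions in the input, with probability at least $1-\eta$,*
$$\big|h_S(y)-|S|\mu(y)\big|\le\eta|S|\mu(y)+\eta D\|y\|_1\qquad\text{for all }y\ge0.$$

PROOF OF THEOREM 9. (a) Take $A=4D+1$. If $m\le1/\eta$, then $R^*\le A$ and there is nothing to prove. So we may assume that $N\le2\eta m$.

Apply Lemma 10 to the prefix $S$ and to the whole input $Q$. Except with probability $2\eta$, both $(m/N)h_S(y)$ and $h_Q(y)$ are within $\eta m\mu(y)+D\|y\|_1$ of $m\mu(y)$ for all $y$. It follows that $\chi$ maps vectors that are feasible for either empirical function to $m\mu$-feasible vectors, and conversely. To handle the positive part in $\chi$, apply the estimate after setting to zero the coordinates of $y$ on which the image vanishes, and use that all three functions are nondecreasing in $y$. In particular, $z$ is $m\mu$-feasible.

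Condition on any prefix for which $z$ is $m\mu$-feasible, and let $\Psi=\sum_{i:z_i\ge D}e^{-\theta_i\tilde R_i}$. Since $\theta_i\le\eta$, request $j$ lowers $\Psi$ by at least $(1-\eta/2)h_j(y)$. By feasibility, $\mu(y)\ge y\cdot z/m=2\lambda\Psi/(\eta m)$. At least $(1-2\eta)m$ requests remain, so at the end
$$\mathbb E\Psi\le n\exp(-2\lambda/\eta+5\lambda).$$
If some provider with $z_i\ge D$ ends with $\tilde R_i<(1-3\eta)z_i$, then $\Psi>\exp(-2\lambda/\eta+6\lambda)$. By Markov's inequality, this has probability at most $ne^{-\lambda}=\eta$. Otherwise, $R\ge((1-3\eta)z-D)_+\ge\psi(r)$.

For any offline allocation, $(1-\eta)R^*$ is $h_Q$-feasible. So $r^*=\lfloor\chi(\chi((1-\eta)R^*))\rfloor$ is a candidate in Step 1, and $r^*\ge(1-3\eta)R^*-2D-1$. Therefore, except with probability $3\eta\le\epsilon$,
$$\Phi(R)\ge\Phi(\psi(r))\ge\Phi(\psi(r^*))\ge\Phi\big(((1-7\eta)R^*-A)_+\big).$$

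(b) Let $\gamma=8\epsilon$, $m=\lfloor\ln n/(72\gamma^3)\rfloor$ and $N=\lceil8\gamma m\rceil\le9\gamma m$. The common target is $T=(1+\gamma)m/2$. All bids are independent and lie in $\{0,1\}$. One *special* provider bids 1 with probability $1/2+\gamma$, and the others bid 1 with probability $1/2$.

Consider the total bid of each provider, and the special provider's total bid on the last $m-N$ requests. By Hoeffding's inequality, all these totals are within $\gamma m/8$ of their means, except with probability $2(n+1)e^{-\gamma^2m/32}$. This is $O(1/n)$ when $c$ is small.

On this event, only the special provider can reach $T$. Giving her every request yields $(1-\epsilon)R_i^*-A\ge T$ whenever $A\le\gamma m/4$, which holds when $c$ is small. The algorithm must therefore bring her to $T$. The last $m-N$ requests give her at most $(1/2+9\gamma/8)m-N/2$. So she must receive at least $N/2-5\gamma m/8\ge N/4$ of the first $N$ requests.

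When no provider is special, some provider receives that many with probability at most $4/n$, since at most four can do so at once. Make that provider the special one. The likelihood ratio of the first $N$ requests has second moment $(1+4\gamma^2)^N\le\sqrt n$ under the distribution with no special provider. By the Cauchy–Schwarz inequality, she now receives $N/4$ of these requests with probability at most $2n^{-1/4}$. The algorithm therefore succeeds with probability at most $2n^{-1/4}+O(1/n)<1/2$. □

## 5. CONCLUSIONS

The revenue from providers who stay can be optimized online directly, without a concave substitute. With adversarial requests, the cost of deciding online is to replace each retention curve $F$ by $\hat F$, up to the factors in Theorems 1 and 5. These theorems leave the constant factors open, and ours are far from practical. They also leave open the ratio at points where $\hat F$ jumps, such as integer $s$ in Corollary 6(c). For general separable payoffs we found the worst-case threshold, but not a formula for each payoff function.

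## 6. REFERENCES

[1] B. Awerbuch, Y. Azar, A. Fiat, and T. Leighton. Making commitments in the face of uncertainty: How to pick a winner almost every time. In *STOC*, 1996.

[2] N. R. Devanur and T. P. Hayes. The AdWords problem: Online keyword matching with budgeted bidders under random permutations. In *EC*, 2009.

[3] N. R. Devanur and K. Jain. Online matching with concave returns. In *STOC*, 2012.

[4] N. R. Devanur, K. Jain, B. Sivan, and C. A. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. In *EC*, 2011.

[5] Y. Emek, M. M. Halldórsson, Y. Mansour, B. Patt-Shamir, J. Radhakrishnan, and D. Rawitz. Online set packing. *SIAM Journal on Computing*, 2012.

[6] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 1978.

[7] S. Gollapudi and D. Panigrahi. Fair allocation in online markets. In *CIKM*, 2014.

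[8] M. Hajiaghayi, M. Khani, D. Panigrahi, and M. Springer. Online algorithms for the Santa Claus problem. In *NeurIPS*, 2022.

[9] D. Huttenlocher, H. Li, L. Lyu, A. Ozdaglar, and J. Siderius. Matching of users and creators in two-sided markets with departures. arXiv:2401.00313.

[10] T. Kesselheim, M. Molinaro, K. Patton, and S. Singla. Integral online algorithms for set cover and load balancing with convex objectives. arXiv:2508.18383, 2025.

[11] T. Kesselheim, M. Molinaro, K. Patton, and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.

[12] B. Lehmann, D. Lehmann, and N. Nisan. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior*, 2006.

[13] Y. Mansour, B. Patt-Shamir, and D. Rawitz. Competitive router scheduling with structured data. *Theoretical Computer Science*, 2014.

[14] A. Mehta, A. Saberi, U. V. Vazirani, and V. V. Vazirani. AdWords and generalized online matching. *Journal of the ACM*, 2007.

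[15] M. Mladenov, E. Creager, O. Ben-Porat, K. Swersky, R. Zemel, and C. Boutilier. Optimizing long-term social welfare in recommender systems: A constrained matching approach. In *ICML*, 2020.

[16] K. Patton. Online resource allocation with concave, diminishing-returns objectives. In *SODA*, 2026.

[17] S. Sun and Y. Lin. Online stochastic allocation with increasing returns. arXiv:2609.34121, 2026.

## APPENDIX

**Proof of Lemma 2.** Let $J$ be the set of requests on which $L$ is selected and which touch stage $t$. This set does not depend on the uniform variables. Since the stage is completed, $b_i(J)\ge\ell_t$. Condition on $U_L<q_t$. The probabilities of $L$ are nondecreasing, so $U_L$ is below its demand on every request in $J$.

Fix $j\in J$. The selected ladders that precede $L$ were all held just before $L$ was scanned. The scan had not yet stopped, so their demands sum to less than $2\delta$. Their uniform variables are independent of $U_L$, so $L$ loses $j$ with conditional probability at most $2\delta$. By Markov's inequality, the lost requests have total bid more than $\gamma\,b_i(J)$ with conditional probability at most $2\delta/\gamma$. □

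**Proof of Lemma 3.** Group the requests on which $L$ pays rent by the last stage they touch, say stage $t+1$ with $t\ge1$. Such a request moves the counter past the end of stage $t$, so stage $t$ is completed. The counter intervals of the requests in this group are disjoint. Each meets stage $t+1$ and has length at most $\ell_K\le\ell_{t+1}$. Their total length is therefore at most $3\ell_{t+1}$, and the rent is $\pi_Lq_{t+1}$ per unit of length. □

**Proof of Lemma 4.** Ladder $L$ is eligible for every $j\in O$ with a positive bid. If $L$ is scanned, then either $L$ or a lower ladder of its track is selected. The requests on which $L$ is selected have total bid less than $|L|$. Those on which a lower ladder $L'$ is selected have total bid at most $2|L'|$, since its counter overshoots by at most one stage length. Hence $L$ is not scanned on requests of $O$ whose total bid is at least $b_i(O)-|L|-2\Lambda$.

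On each such request $j$ with $b_{ij}>0$, the scan stopped with total demand at least $2\delta$. At most $dM$ ladders were selected, so those for which the request touched only the first stage had total demand at most $\delta$. The other selected ladders thus had total demand at least $\delta$. Each was scanned ahead of $L$ and so had value at least $\pi_Lb_{ij}$. The rent paid on $j$ is therefore at least $\delta\pi_Lb_{ij}$. □

**Proof of Lemma 10.** For a nonempty set $I$ of providers and integers $u_i\ge0$ for $i\in I$, consider the event that a request has $b_{ij}\ge e^{-\eta u_i}$ for some $i\in I$. Give this event the weight $w=\sum_{i\in I}(4\lambda+\eta u_i)$, and let $Z$ count its occurrences in $S$. Bernstein's inequality states that
$$\mathbb P[|Z-\mathbb EZ|\ge a]\le2\exp\left(-\frac{a^2}{2\mathbb EZ+2a/3}\right).$$
Hence
$$|Z-\mathbb EZ|\le\eta\,\mathbb EZ+3w/\eta\tag{9}$$
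except with probability $2e^{-w}$. Summed over all choices of $I$ and $u$, these probabilities total
$$2\left[\left(1+\frac{e^{-4\lambda}}{1-e^{-\eta}}\right)^n-1\right]\le2\big(e^{2\eta^3}-1\big)\le\eta.$$

Suppose that (9) holds for all these events, and fix $y\ge0$. For $0<t\le\max_iy_i$, the event $h_j(y)\ge t$ is one of them, with $I=\{i:y_i\ge t\}$ and $u_i=\lfloor\ln(y_i/t)/\eta\rfloor$. For larger $t$ it is empty. The integral of its count over $t$ is $h_S(y)$, and the integral of its expected count is $|S|\mu(y)$. The integral of its weight is at most
$$\sum_i\int_0^{y_i}\big(4\lambda+\ln(y_i/t)\big)\,dt=(4\lambda+1)\|y\|_1\le5\lambda\|y\|_1.$$
Integrating (9) proves the lemma, since $15\lambda/\eta=\eta D$. □
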